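# THE EXACT MINIMAX RISK OF DATA SPHERING IN SUFFICIENTLY LARGE NORMAL SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sphering matrix is determined only up to a rotation, which may depend on the dispersion matrix $\Sigma$ in any way. We ask which choice can be reproduced most accurately from a $p$-variate normal sample with $n$ degrees of freedom. The loss is the squared distance between the sphered data and the same data sphered with the true $\Sigma$. For every $\delta\in(0,1)$, all $n\ge n_0(\delta)$ and all $p\le(1-\delta)n$, the square root decomposition (SRD) and the lower triangular decomposition (LTD) are shown to be exactly minimax among all measurable choices. The minimax risk is then $np-\sum_{j=1}^p(E\chi_{n-j+1})^2$, with no remainder term. For all $n\ge p\ge2$ we also give an explicit minimax estimator of $\Sigma^{-1/2}$ and show that SRD has strictly smaller risk than LTD at every $\Sigma$.

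*Key words and phrases:* Sphering, whitening, minimax estimation, invariance, Hunt–Stein theorem, projection pursuit.

## 1. Introduction

Exploratory methods such as projection pursuit (PP) are usually applied to centred and sphered data. The analyst would like to sphere with the population dispersion matrix but must use an estimate. How much this disturbs the data depends on the decomposition used.

Let $x_1,\dots,x_{n+1}$ be independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite and $n\ge p$. Centring and an orthogonal change of the sample index give a $p\times n$ matrix $X$ with independent $N_p(0,\Sigma)$ columns. Put $\Sigma_n=XX^\tau/n$. A *sphering rule* is a Borel map $B$ from positive definite matrices to $p\times p$ matrices such that $B(\Sigma)^\tau B(\Sigma)=\Sigma^{-1}$. If $B_n=B_n(X)$ is the matrix actually applied to the data, its risk is
$$R(B_n,B,\Sigma)=E\,|B_nX-B(\Sigma)X|^2, \tag{1.1}$$
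where $|\cdot|$ is the Frobenius norm. Three rules are in common use. SRD takes $B(\Sigma)=\Sigma^{-1/2}$, LTD takes the inverse Cholesky factor, and Friedman (1987) takes standardized principal components.

Zhang (1998) and Li and Zhang (1998) asked which sphering should be preferred, and compared these three by invariance, consistency and asymptotic normality. Johnson (1966), Eldar and Oppenheim (2003) and Kessy et al. (2018) characterized particular rules by criteria such as closeness to the original variables. Those criteria do not measure sampling error. Huang et al. (2020) observed in simulations, for a related criterion, that SRD fluctuates less than LTD, and LTD much less than principal components.

For a prescribed triangular factor, best equivariant estimation is classical (James and Stein (1961), Eaton and Olkin (1987)), and minimaxity follows from the Hunt–Stein theorem (Kiefer (1957)). That theorem does not compare different rules. Its proof averages over a group, and an average of sphering rules is in general not a sphering rule.

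In this paper we minimize the maximum of (1.1) over both $B$ and $B_n$. The rule may be discontinuous and may depend on $n$. For large $n$ and $p/n$ bounded away from one, we find the minimum exactly. The result covers fixed dimensions as well as dimensions proportional to $n$.

Section 2 states the minimax theorems, Section 3 applies them to the choice of a sphering for PP, and Section 4 contains the proofs.

We use the following notation. The Euclidean, operator and trace norms are $|\cdot|$, $|\cdot|_{\rm op}$ and $|\cdot|_*$. The matrix units are $E_{ij}$, and $\mathcal T$ is the group of lower triangular matrices with positive diagonal. We write $XX^\tau=LL^\tau$ with $L\in\mathcal T$, and
$$n_j=n-j+1,\qquad d_j=E\chi_{n_j}=\sqrt2\,\frac{\Gamma((n_j+1)/2)}{\Gamma(n_j/2)} .$$
Then $d_1>\dots>d_p$ and $n_j-1\le d_j^2\le n_j$.

## 2. Minimax spherings

Let $\mathcal A$ be the class of all measurable $B_n(X)$. It includes spherings based on robust or shrinkage estimates. Let $\mathcal S$ be the subclass satisfying $B_n^\tau B_n=\Sigma_n^{-1}$. For $\mathcal C\in\{\mathcal A,\mathcal S\}$ put
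$$R_{\mathcal C}(B)=\inf_{B_n\in\mathcal C}\ \sup_\Sigma R(B_n,B,\Sigma),$$
and define
$$r_{\mathcal A}=np-\sum_{j=1}^pd_j^2,\qquad r_{\mathcal S}=2np-2\sqrt n\sum_{j=1}^pd_j .$$
The bounds on $d_j$ give $p(p-1)/2\le r_{\mathcal A}\le r_{\mathcal S}\le p(p+1)$.

### 2.1 Case of a prescribed decomposition

Write $XX^\tau=\sum_l\sigma_l^2h_lh_l^\tau$, with orthonormal $h_l$ and $\sigma_1>\dots>\sigma_p>0$ almost surely. For constants $c_1\ge\dots\ge c_p>0$, define
$$B_n^{L}(c)=\operatorname{diag}(c_1,\dots,c_p)L^{-1},\qquad B_n^{S}(c)=\sum_{l=1}^p\frac{c_l}{\sigma_l}\,h_lh_l^\tau .$$
Transferring triangular weights to ordered eigenvalues in this way is a device from covariance estimation (see Dey and Srinivasan (1985)).

**THEOREM 2.1.** *Let $n\ge p$.*

(i) *For every $\Sigma$, $R(B_n^L(c),\mathrm{LTD},\Sigma)=np+\sum_j(c_j^2-2c_jd_j)$.*

(ii) *If $p\ge2$, then $R(B_n^S(c),\mathrm{SRD},\Sigma)$ is strictly smaller than this number for every $\Sigma$.*

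(iii) *For both classes, $R_{\mathcal C}(\mathrm{SRD})=R_{\mathcal C}(\mathrm{LTD})=r_{\mathcal C}$. The infima are attained with $c_j=d_j$ in $\mathcal A$ and with $c_j=\sqrt n$ in $\mathcal S$.*

In particular, $\sum_ld_l\sigma_l^{-1}h_lh_l^\tau$ is a minimax estimator of $\Sigma^{-1/2}$ under (1.1).

### 2.2 Case of an arbitrary sphering rule

The main result says that no rule does better.

**THEOREM 2.2.** *For every $\delta\in(0,1)$ there is $n_0(\delta)$ with the following property. If $n\ge n_0(\delta)$ and $1\le p\le(1-\delta)n$, then*
$$\min_BR_{\mathcal A}(B)=r_{\mathcal A},\qquad \min_BR_{\mathcal S}(B)=r_{\mathcal S},$$
*where the minima are over all sphering rules. SRD and LTD attain both minima.*

*Remark 2.1.* The threshold $n_0(\delta)$ does not depend on $p$. We have not computed it, and the proof would give a very large value. We do not know whether the equalities hold for all $n\ge p$.

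*Remark 2.2.* For all $n\ge p$, an early step of the proof gives the weaker bound $R_{\mathcal C}(B)\ge r_{\mathcal C}-3p\sqrt n$. When $p>n/2$, its relative error is $O(n^{-1/2})$.

## 3. Applications to PP

The maximum of a PP index does not depend on the rotation chosen in sphering (Zhang (1998), Lemma 3.1). The projection represented by a given direction $a$ does. For the uniform probability $da$ on the unit sphere,
$$E\int|a^\tau B_nX-a^\tau B(\Sigma)X|^2\,da=R(B_n,B,\Sigma)/p .$$
Thus Theorem 2.2 gives, in its range, the smallest worst-case error of a typical projection.

Suppose an index satisfies $|Q(z)-Q(z')|\le n^{-1/2}|z-z'|$. Then Theorem 2.1 yields
$$E\int\{Q(a^\tau\Sigma_n^{-1/2}X)-Q(a^\tau\Sigma^{-1/2}X)\}^2\,da\le\frac{p+1}{n}$$
for all $n\ge p$, however ill-conditioned $\Sigma$ is. The next theorem completes the comparison of the three usual rules.

**THEOREM 3.1.** *Let $n\ge p\ge2$.*

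(i) *SRD is admissible within $\mathcal S$. More precisely, suppose that $B_n\in\mathcal S$ and that $R(B_n,B,\Sigma)\le R(\Sigma_n^{-1/2},\mathrm{SRD},\Sigma)$ for all $\Sigma$. Then there is a fixed orthogonal $O$ such that $B(\Sigma)=O\Sigma^{-1/2}$ for all $\Sigma$ and $B_n=O\Sigma_n^{-1/2}$ almost everywhere.*

(ii) *Friedman's rule, with any convention for the signs of eigenvectors, has $R_{\mathcal A}(B)\ge n(p-1)$.*

Hence, within $\mathcal S$ and in the range of Theorem 2.2, SRD is minimax and admissible, while LTD is minimax and inadmissible. Their risks are of order $p^2$. The maximum risk of Friedman's rule is of order $np$.

## 4. Proofs

Write $\Sigma=AA^\tau$ with $A\in\mathcal T$. Bartlett's decomposition gives $X=ATF$, where $FF^\tau=I$, the matrices $T$ and $F$ are independent, and their laws do not involve $A$. The entries of $T\in\mathcal T$ are independent, with $T_{jj}\sim\chi_{n_j}$ and $T_{ij}\sim N(0,1)$ for $i>j$. Thus $L=AT$. The matrix $H(A)=B(AA^\tau)A$ is orthogonal, and the loss equals
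$$|B_nL-H(A)T|^2. \tag{4.1}$$

The group $\mathcal T$ is solvable, hence amenable. It therefore has a Følner sequence: compact sets $\Pi_k$ of positive right Haar measure such that
$$\operatorname{vol}(\Pi_kb\,\triangle\,\Pi_k)/\operatorname{vol}(\Pi_k)\to0\qquad\text{for every }b\in\mathcal T$$
(see Bondar and Milnes (1981)). Let $\operatorname{av}_k$ denote the average over $\Pi_k$. The first lemma is the usual Bayes step of the Hunt–Stein argument.

**LEMMA 4.1.** *For fixed $L\in\mathcal T$, let $m_j(L)$ be the $j$th column of $M(L)=E[H(LT^{-1})T]$. For every Følner sequence,*
$$R_{\mathcal A}(B)\ge np-\liminf_k\operatorname{av}_k\sum_j|m_j|^2,\qquad R_{\mathcal S}(B)\ge2np-2\sqrt n\,\liminf_k\operatorname{av}_k\sum_j|m_j| .$$

PROOF. Average the expectation of (4.1) over $A\in\Pi_k$ and condition on $F$. Substitute $L=AT$ and discard the values $L\notin\Pi_k$. This bounds the maximum risk below by
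$$\operatorname{av}_k\ \inf_JE\big[1_{\{LT^{-1}\in\Pi_k\}}|J-H(LT^{-1})T|^2\big].$$
Here $J$ is arbitrary for $\mathcal A$, and $J/\sqrt n$ is orthogonal for $\mathcal S$.

Put $\omega(L)=P(LT^{-1}\notin\Pi_k)$, so that $\operatorname{av}_k\omega\to0$. If $\omega(L)\le1/2$, the minimizing $J$ is bounded in terms of $n$ and $p$. Removing the indicator then changes the infimum by at most a constant times $\omega(L)^{1/2}$. The same bound is trivial if $\omega(L)>1/2$. Without the indicator, the infimum is $np-|M(L)|^2$ for $\mathcal A$, and at least $2np-2\sqrt n\sum_j|m_j(L)|$ for $\mathcal S$. $\square$

PROOF OF THEOREM 2.1. For LTD the loss is $|\operatorname{diag}(c)-T|^2$, which gives (i).

For (ii), orthogonal equivariance lets us take $\Sigma=\operatorname{diag}(\alpha_i^2)$ with $\alpha_1\ge\dots\ge\alpha_p>0$. Put $P_q=\sum_{l\le q}\sigma_lh_lh_l^\tau$, and let $L_{[q]}$ be the leading $q\times q$ block of $L$. The first $k-1$ rows of $P_p$ and of $L$ have the same Gram matrix. Hence, for $k\le q$,
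$$\sum_{i<k}(P_q)_{ii}+\sum_{i=k}^qL_{ii}\le|L_{[k-1]}|_*+\sum_{i=k}^qL_{ii}\le|L_{[q]}|_*\le\operatorname{tr}P_q .$$
The middle step holds because deleting off-diagonal blocks does not increase the trace norm. Thus $\sum_{i\ge k}(P_q)_{ii}\ge\sum_{k\le i\le q}L_{ii}$, and this is also true for $k>q$. Since $1/\alpha_i$ is nondecreasing, summation by parts gives
$$\operatorname{tr}(\Sigma^{-1/2}P_q)\ge\sum_{i\le q}L_{ii}/\alpha_i=\sum_{i\le q}T_{ii}.$$
For $q=p\ge2$ the inequality is almost surely strict, because $|L|_*>\operatorname{tr}L$. With $c_{p+1}=0$, the LTD loss minus the SRD loss is
$$2\sum_q(c_q-c_{q+1})\Big\{\operatorname{tr}(\Sigma^{-1/2}P_q)-\sum_{i\le q}T_{ii}\Big\}>0 .$$

For (iii), only the lower bounds remain. For LTD we have $H=I$ and $M=\operatorname{diag}(d_j)$, so Lemma 4.1 applies directly.

For SRD, fix $b\in\mathcal T$, and let $\Delta_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{p-1})$ and $H_\epsilon=H(\Delta_\epsilon b)$. The matrix $\Delta_\epsilon bH_\epsilon^\tau$ is symmetric and positive definite. So $bH_\epsilon^\tau$ has positive diagonal, and $(bH_\epsilon^\tau)_{ij}=\epsilon^{j-i}(bH_\epsilon^\tau)_{ji}\to0$ for $i<j$ as $\epsilon\to0$. It follows that $H_\epsilon\to I$.

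The sets $\Delta_{\epsilon_k}\Pi_k$ again form a Følner sequence. By dominated convergence we can choose $\epsilon_k$ so that the average of $|M-\operatorname{diag}(d_j)|^2$ over them tends to zero. Lemma 4.1 finishes the proof. $\square$

Theorem 2.2 rests on an inequality for stationary matrix fields. Suppose that $\mathcal T$ acts continuously from the right on a compact metric space $Y$ and preserves a probability measure $\nu$. Put $\pi(b)f(y)=f(yb)$. This is a strongly continuous orthogonal representation on $L^2(\nu;\mathbb R^p)$, whose norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

**PROPOSITION 4.1.** *Let $U=(u_1,\dots,u_p)$ be a continuous $p\times p$ matrix function on $Y$ with $|U|_{\rm op}\le1$, and set*
$$m_j=\sum_{i\ge j}E[T_{ij}\,\pi(T^{-1})u_i].$$
*Let either $\lambda_j\equiv1$ or $\lambda_j=\sqrt n/d_j$. If $n\ge n_0(\delta)$ and $p\le(1-\delta)n$, then*
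$$\sum_j\lambda_j\|m_j\|^2\le\sum_j\lambda_jd_j^2 .$$

PROOF OF THEOREM 2.2. Let $Y$ be the set of matrix functions $y\in L^\infty(\mathcal T)$ with $|y|_{\rm op}\le1$ almost everywhere. It is compact and metrizable in the weak-$*$ topology, and $(yb)(A)=y(bA)$ is a continuous right action.

Let $\nu_k$ be the law of the function $H(L\,\cdot)$ when $L$ is uniform on $\Pi_k$. A subsequence converges weakly to some $\nu$, which is invariant by the Følner property. The function $\widetilde M(y)=E[y(T^{-1})T]$ is continuous on $Y$, because $T$ has a density. Also $M(L)=\widetilde M(H(L\,\cdot))$. Along the subsequence, the averages in Lemma 4.1 therefore converge to integrals with respect to $\nu$.

Take $U(y)=\int y(b)\,\kappa(db)$, where $\kappa$ is an absolutely continuous probability measure. As the support of $\kappa$ shrinks to the identity, $E[\pi(T^{-1})U\cdot T]$ converges uniformly to $\widetilde M$, by continuity of translation in $L^1$. So the conclusion of Proposition 4.1 holds for the columns $m_j$ of $\widetilde M$. The two choices of $\lambda$ give
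$$\sum_j\|m_j\|^2\le\sum_jd_j^2,\qquad \sum_j\|m_j\|\le\frac12\sum_j\Big(d_j+\frac{\|m_j\|^2}{d_j}\Big)\le\sum_jd_j .$$
Lemma 4.1 and Theorem 2.1(iii) complete the proof. $\square$

We turn to Proposition 4.1. A nonconstant field loses norm under the averaging, but it can gain by correlating with the entries $T_{ij}$, $i>j$. We bound this gain separately for distant, nearby and adjacent indices.

Below, $C$ depends only on $\delta$, and $C_w$ also on an integer $w$. The symbol $o(1)$ refers to $n\to\infty$ with $\delta$ and the auxiliary parameters fixed. It is uniform in $p\le(1-\delta)n$, in the action and in $U$. Note that $\delta n\le n_j\le n$ and $1\le\lambda_j\le C$.

*Factorization of the average.* Put $\Delta=\operatorname{diag}(\sqrt{n_j})$. After replacing $U$ by $\pi(\Delta^{-1})U$, we may replace $\pi(T^{-1})$ by $\pi(\widetilde T^{-1})$, where $\widetilde T=\Delta^{-1}T=N_1\cdots N_p$ and
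$$N_j=\exp\big(\log(T_{jj}/\sqrt{n_j})\,E_{jj}\big)\,\exp\Big(\sum_{i>j}T_{ij}n_i^{-1/2}E_{ij}\Big).$$
Let $\partial_{ij}$ be the skew-adjoint generator of $\pi(\exp tE_{ij})$. We complexify when using the spectral theorem. By independence, $E\pi(\widetilde T^{-1})=G_pD_p\cdots G_1D_1$, with the following *factors*.

* $D_j=Ee^{-\mathrm i\eta_j\xi}$, where $\xi=\partial_{jj}/(\mathrm i\sqrt{2n_j})$ and $\eta_j=\sqrt{2n_j}\log(T_{jj}/\sqrt{n_j})$. Here $E\eta_j^4\le C$.
* $G_j=e^{-|\xi|^2/2}$, where $\xi$ is the vector of commuting self-adjoint operators $\xi_i=\partial_{ij}/(\mathrm i\sqrt{n_i})$, $i>j$.

Each factor is a Markov operator. It is also a function $\psi(\xi)$ of its own variable $\xi$, and
$$|\psi(\xi)|^{-2}\ge1+|\xi|^2,\qquad|1-\psi(\xi)|\le C\min(|\xi|,1). \tag{4.2}$$
For $D_j$, the first inequality follows from the product formula for the gamma function, which gives $|\psi|^{-2}=\prod_{k\ge0}\{1+2n_j\xi^2/(n_j+2k)^2\}$.

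If a vector $x$ enters a factor $\psi(\xi)$, call $q=\|x\|^2-\|\psi x\|^2$ its *dissipation* there. Let $x^\circ$ be the spectral projection of $x$ onto $|\xi|\le n^{-1/4}$, and let $q^\circ\le q$ be the dissipation of $x^\circ$. By (4.2),
$$\|\psi x-x\|^2\le Cq,\quad\big\||\xi|\psi x\big\|^2\le q,\quad\|x-x^\circ\|^2\le2\sqrt n\,q,\quad\big\||\xi|x^\circ\big\|^2\le(1+n^{-1/2})q^\circ. \tag{4.3}$$

Pass each column of $U$ through the factors in order, and put
$$v_k^j=G_jD_j\cdots G_1D_1u_k,\qquad V^j=(v_1^j,\dots,v_p^j),\qquad e_k=1-\|v_k^p\|^2 .$$
Then $|V^j|_{\rm op}\le1$ pointwise. The number $e_k$ is $1-\|u_k\|^2$ plus all the dissipations of column $k$. Write $g_{kj}$ for the dissipation of column $k$ at $G_j$.

Call column $k$ *critical* for $D_j$ if $|k-j|\le1$, and critical for $G_j$ if $k\in\{j,j+1\}$. Let $e_k'$ be $e_k$ minus the sum of $q^\circ$ over the factors for which column $k$ is critical. Finally, set
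$$\mathcal E=n\sum_ke_k,\qquad\mathcal E'=n\sum_ke_k',\qquad\Lambda=\sum_k\lambda_kn_ke_k\ge\delta\mathcal E,$$
$$\gamma_{ij}=\langle v_i^j,\partial_{ij}v_j^j\rangle\qquad(i>j).$$

**LEMMA 4.2.** *We have*
$$\sum_j\lambda_j(\|m_j\|^2-d_j^2)\le-\Lambda+2\sum_{i>j}\lambda_jd_jn_i^{-1/2}\gamma_{ij}+o(1)\mathcal E .$$

PROOF. Put $D_j^+=E[T_{jj}e^{-\mathrm i\eta_j\xi}]/d_j$ and $K_j=G_pD_p\cdots G_{j+1}D_{j+1}$. Gaussian integration by parts gives
$$m_j=K_j(d_jG_jD_j^+v_j^{j-1}-\rho_j),\qquad\rho_j=\sum_{i>j}n_i^{-1/2}\partial_{ij}v_i^j. \tag{4.4}$$
By Cauchy–Schwarz in the variable of $G_j$, and by (4.3), $\|\rho_j\|^2\le\sum_i\big\||\xi|v_i^j\big\|^2\le\sum_ig_{ij}$. Therefore
$$\sum_j\|\rho_j\|^2\le\sum_ke_k. \tag{4.5}$$

The symbol of $D_j^+-D_j$ is $E[(T_{jj}/d_j-1)(e^{-\mathrm i\eta_j\xi}-1)]$. Its modulus is at most $Cn^{-1/2}\min(|\xi|,1)$, and the modulus of its real part is at most $Cn^{-1/2}\min(\xi^2,1)$. Hence $z_j=(D_j^+-D_j)v_j^{j-1}$ satisfies
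$$\|z_j\|^2\le Ce_j/n,\qquad|\langle v_j^{j-1},z_j\rangle|\le Ce_j/\sqrt n .$$
Since $K_j$ is a contraction,
$$\|K_j^*v_j^p-v_j^j\|^2\le\|v_j^j\|^2-\|v_j^p\|^2\le e_j .$$
With (4.3), this also gives $\|G_jK_j^*v_j^p-v_j^{j-1}\|^2\le Ce_j$. Expanding the squared norm of $m_j=d_jv_j^p+d_jK_jG_jz_j-K_j\rho_j$, we obtain
$$\|m_j\|^2\le d_j^2(1-e_j)-2d_j\langle v_j^j,\rho_j\rangle+C\sqrt n\,(e_j+\|\rho_j\|^2).$$
Now use skew-adjointness, (4.5) and $|d_j^2-n_j|\le1$. $\square$

PROOF OF REMARK 2.2. Relations (4.4) and (4.5) hold for all $n\ge p$. They give $\|m_j\|\le d_j+\|\rho_j\|$ and $\sum_j\|\rho_j\|^2\le p$, hence $\sum_j\|\rho_j\|\le p$. Use these bounds in place of Proposition 4.1 in the proof of Theorem 2.2. $\square$

Distant indices are controlled by the uncertainty principle.

**LEMMA 4.3.** *If $1\le w\le\sqrt n$, then $\sum_{i-j>w}|\gamma_{ij}|\le Cw^{-1/2}\mathcal E$.*

PROOF. Fix $j<p-w$ and put $\mathcal I=\{j+1,\dots,j+w\}$. With $\xi$ the variable of $G_j$, let
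$$r=\Big(\sum_{i>j+w}\xi_i^2\Big)^{1/2},\qquad K=G_{j+w}D_{j+w}\cdots G_{j+1}D_{j+1}G_j .$$
The operators $\xi_i$, $i>j+w$, commute with all group elements occurring in $K$. We decompose over their joint spectrum and treat them as scalars. We claim that on each fibre
$$\|K\|\le1-C^{-1}\min(wr/\sqrt n,1). \tag{4.6}$$
We may assume $r>0$.

Let $\Theta$ be the identity matrix with its $\mathcal I\times\mathcal I$ block replaced by that of $\widetilde T$. Factoring $\Theta$ out of $N_{j+1}\cdots N_{j+w}$ on the left gives
$$K=E[G'\pi(\Theta^{-1})G_j],\qquad G'=\exp\Big(\frac12\sum_{i>j+w,\ k\in\mathcal I}\partial_{ik}^2/n_i\Big).$$
Since $E|\Theta-I|^2\le Cw^2/n$, there is $s=C\sqrt n$ such that $\sqrt n\,|\Theta|_{\rm op}\le s$ with probability at least $1/2$. On this event $\pi(\Theta^{-1})G_j\pi(\Theta)$ is a Gaussian average whose covariance in the coordinates $\mathcal I$ is at least $s^{-2}I$. It therefore equals $\exp(\frac12\sum_{k\in\mathcal I}\mathsf q_k^2)$ times a contraction, where $\mathsf q_k=\partial_{kj}/s$.

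Likewise, $G'$ is a contraction times $\exp(\frac12\sum_{k\in\mathcal I}\mathsf p_k^2)$, where
$$\mathsf p_k=\sum_{i>j+w}(\xi_i/r)\,n_i^{-1/2}\partial_{ik}.$$
These operators generate a representation of a Heisenberg group. The only nonzero commutators are $[\mathsf p_k,\mathsf q_k]=\mathrm ih$, where $h=r/s$. By the Stone–von Neumann theorem (see Folland (1989)), the representation is a multiple of the one on $L^2(\mathbb R^w)$ with $\mathsf p_k=h\,\partial/\partial x_k$ and $\mathsf q_k=\mathrm ix_k$.

In one variable, $e^{-x^2/2}e^{h^2d^2/dx^2}e^{-x^2/2}$ has a positive symmetric kernel and the positive eigenfunction $\exp(-\frac12x^2\sqrt{1+h^{-2}})$. Its norm is the corresponding eigenvalue, $(h+\sqrt{1+h^2})^{-1}$. Thus $\|K\|\le\frac12+\frac12(1+h)^{-w/2}$, which proves (4.6).

Put $b_{kj}=\|D_jv_k^{j-1}\|^2-\|v_k^{j+w}\|^2$. Then $b_{jj}\le e_j$ and $\sum_jb_{kj}\le(w+1)e_k$. Since $re^{-r^2}\le\min(r,\sqrt n/w)$, inequality (4.6) yields
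$$\langle v_k^j,rv_k^j\rangle\le C\sqrt n\,b_{kj}/w .$$
By Cauchy–Schwarz,
$$\sum_{i>j+w}|\gamma_{ij}|\le\sqrt n\,\langle v_j^j,rv_j^j\rangle^{1/2}\Big(\sum_i\langle v_i^j,rv_i^j\rangle\Big)^{1/2}\le\frac{Cn}w\Big(b_{jj}\sum_ib_{ij}\Big)^{1/2}.$$
Sum over $j$ and apply Cauchy–Schwarz once more. $\square$

For nearby indices we express $\gamma_{ij}$ through commutators of bounded operators. Given $n^{-1/2}\le t\le1$, define the skew-adjoint difference quotients
$$s_{ab}=s_{ba}=\frac{e^{t\partial_{ab}}-e^{-t\partial_{ab}}}{2t}\qquad(a\ge b).$$

**LEMMA 4.4.** *Let $b>c$, and let $a$ be within distance $w$ of both. Then*
$$\big|\langle v_b^a,[s_{ab},s_{ac}]v_c^a\rangle-1_{\{c\le a\le b\}}\gamma_{bc}\big|\le C_w\Big(t+\frac1{t\sqrt n}\Big)n\sqrt{e_be_c}.$$
*Moreover, $|\gamma_{bc}|\le C_wn\sqrt{e_be_c}$ whenever $1\le b-c\le2w$.*

PROOF. Let $i\ge l$ and $|l-a|\le w$. By (4.3), $v_k^a$ is within $C_w\sqrt{e_k}$ of the vector that leaves the factor containing $\partial_{il}$. The image of that vector under $\partial_{il}$ has norm at most $\sqrt{2ne_k}$. Hence
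$$\|(e^{h\partial_{il}}-1)v_k^a\|\le C_w(|h|\sqrt n+1)\sqrt{e_k}. \tag{4.7}$$

If $a\notin[c,b]$, the two difference quotients commute. Otherwise, for signs $\sigma,\sigma'$, put $g=e^{\sigma'tE_{ac}}e^{\sigma tE_{ba}}$. Matrix multiplication gives $e^{\sigma tE_{ba}}e^{\sigma'tE_{ac}}=g\,e^{hE_{bc}}$, where
$$h=\begin{cases}\sigma\sigma't^2,&c<a<b,\\ \sigma't(1-e^{-\sigma t}),&a=b,\\ \sigma t(e^{\sigma't}-1),&a=c.\end{cases}$$
Thus $|h|\le2t^2$ and
$$[s_{ab},s_{ac}]=\frac1{4t^2}\sum_{\sigma,\sigma'}\sigma\sigma'\,\pi(g)(e^{h\partial_{bc}}-1).$$

In $\langle v_b^a,\pi(g)(e^{h\partial_{bc}}-1)v_c^a\rangle$, first remove $\pi(g)$ and then replace the superscript $a$ by $c$. By (4.3) and (4.7), the total error is at most $C_wt\sqrt n\,(t^2\sqrt n+1)\sqrt{e_be_c}$. By the spectral theorem, the remaining expression differs from $h\gamma_{bc}$ by at most
$$h^2\|\partial_{bc}v_b^c\|\,\|\partial_{bc}v_c^c\|\le h^2n\sqrt{e_be_c}.$$

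This proves the first assertion with $\gamma_{bc}$ multiplied by $\sum\sigma\sigma'h/(4t^2)$, a number equal to $1$ or $(\sinh t)/t$. Take $t=1$ and bound the commutator term by (4.7). This gives the second assertion. The multiplier is $1+O(t^2)$, so it can now be removed. $\square$

The next lemma uses a Bochner-type identity of the kind familiar on symmetric spaces (cf. Matsushima (1962)), with weights inserted.

**LEMMA 4.5.** *Let $\phi_0=\phi_1=1$, let $0\le\phi_\ell\le5/8$ for $\ell\ge2$, and let $\phi_\ell=0$ for $\ell>w$. Put $\beta_\ell=\sum_{k=0}^\ell\phi_k\phi_{\ell-k}$. Then*
$$\sum_{i>j}\lambda_j\beta_{i-j}\gamma_{ij}\le\Lambda-\frac{3\delta}{16}\mathcal E'+o(1)\mathcal E .$$

PROOF. Take $t=n^{-1/8}$. For fixed $a$, write $f_b=\phi_{|a-b|}$ and $v_b=v_b^a$. Skew-adjointness gives
$$2\sum_{b>c}f_bf_c\langle v_b,[s_{ab},s_{ac}]v_c\rangle=\sum_{b,c}f_bf_c\langle s_{ac}v_b,s_{ab}v_c\rangle-\Big\|\sum_bf_bs_{ab}v_b\Big\|^2\le\sum_{b,c}f_bf_c\|s_{ab}v_c\|^2 .$$
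Multiply by $\lambda_a/2$ and sum over $a$. Each column occurs in at most $C_w$ terms. For indices within distance $2w$, ratios of the $\lambda$'s and of the $n_j$'s are $1+o(1)$. So Lemma 4.4 gives
$$\sum_{b>c}\lambda_c\beta_{b-c}\gamma_{bc}\le\frac12\sum_{a,b,c}\lambda_a\phi_{|a-b|}\phi_{|a-c|}\|s_{ab}v_c^a\|^2+o(1)\mathcal E. \tag{4.8}$$

Write $\{a,b\}=\{i,l\}$ with $i\ge l$. Let $x$ be the vector of column $c$ that enters the factor containing $\partial_{il}$. By (4.3), $\|v_c^a-x^\circ\|\le C_wn^{1/4}\sqrt{e_c}$. Since $\|s_{il}\|\le1/t$ and $\|s_{il}x^\circ\|\le\|\partial_{il}x^\circ\|$,
$$\|s_{il}v_c^a\|^2\le\|\partial_{il}x^\circ\|^2+o(1)\,ne_c .$$
Up to a total error $o(1)\mathcal E$, column $c$ therefore contributes to (4.8) the amount
$$\lambda_cn_c\,\phi_{|c-l|}\,\|\xi x^\circ\|^2\qquad\text{at }D_l,$$
and the amount
$$\lambda_cn_c\sum_{i>l}\tfrac12\phi_{i-l}(\phi_{|c-i|}+\phi_{|c-l|})\,\|\xi_ix^\circ\|^2\qquad\text{at }G_l .$$
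The coefficients formed from $\phi$ are at most $1$. They are at most $13/16$ unless column $c$ is critical for the factor. By the last inequality in (4.3), the total for column $c$ is at most
$$(1+o(1))\lambda_cn_c\{(e_c-e_c')+\tfrac{13}{16}e_c'\}.$$
Summing over $c$ proves the lemma. $\square$

In Lemma 4.5 we always have $\beta_1=2$. This is exactly the coefficient needed in Lemma 4.2, so there is no margin for errors when $\mathcal E'$ is small. The next two lemmas supply a margin by using that $U$ is pointwise a square contraction.

**LEMMA 4.6.** *For each $j$ there is a function $\zeta_j\ge0$ on $Y$ such that*
$$|I-V^j(V^j)^\tau|_{\rm op}\le Cn^{-1/4}+\zeta_j,\qquad n\int\zeta_j\,d\nu\le2\mathcal E'+2n^{-1/2}\mathcal E .$$

PROOF. Let a factor $\psi$ act entrywise on matrix functions. It preserves constants, integrals and the positive semidefinite order $\preceq$. For the matrix $V$ entering it, put $\operatorname{Cov}(V)=\psi(V^\tau V)-(\psi V)^\tau(\psi V)\succeq0$. Then
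$$I-(\psi V)^\tau(\psi V)=\psi(I-V^\tau V)+\operatorname{Cov}(V), \tag{4.9}$$
and $\int\operatorname{tr}\operatorname{Cov}(V)\,d\nu$ is the sum of the dissipations of the columns of $V$.

Form $W$ from $V$ by applying $\exp(-n^{1/4}|\xi|^2/2)$ to the critical columns and setting the others to zero. We have $\operatorname{Cov}(V)\preceq2\operatorname{Cov}(W)+2\operatorname{Cov}(V-W)$. A critical column of $V-W$ has dissipation at most $q-q^\circ+n^{-1/2}q^\circ$.

Along an orbit of the abelian group $e^{\mathrm ix\cdot\xi}$, a critical column of $W$ is the convolution of a function of norm at most one with $N(0,n^{1/4}I)$. By Bessel's inequality, its derivative in $x$ has squared Frobenius norm at most $n^{-1/4}$. Its variance under the factor is then at most $Cn^{-1/4}$ at every point. This follows from the Gaussian Poincaré inequality for $G_l$, and from $E\eta_l^2\le C$ for $D_l$. So $\operatorname{Cov}(W)$ is at most $Cn^{-1/4}$ times the coordinate projection onto the critical indices.

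Each column is critical for at most five factors. Iterating (4.9) therefore gives $I-(V^j)^\tau V^j\preceq Cn^{-1/4}I+Z$, where $Z\succeq0$ and
$$\int\operatorname{tr}Z\,d\nu\le2\sum_k(e_k'+n^{-1/2}e_k).$$
Take $\zeta_j=\operatorname{tr}Z$. Since $V^j$ is square, $(V^j)^\tau V^j$ and $V^j(V^j)^\tau$ have the same eigenvalues. $\square$

**LEMMA 4.7.** *For each $\epsilon>0$ there is a constant $C(\epsilon,\delta)$ such that*
$$\sum_j|\gamma_{j+1,j}|\le(\epsilon+o(1))\mathcal E+C(\epsilon,\delta)\,\mathcal E'.$$

The proof averages over many scales. The idea comes from the logarithmic energy cost of a vortex (cf. Bethuel et al. (1994)).

PROOF. Fix an integer $N\ge1$, and let $t$ be one of $2^{-N-1},\dots,2^{-2N}$. For given $j$, write $V=V^j$, $v_k=v_k^j$ and $\bar e_j=e_j+e_{j+1}$.

Apply Lemma 4.4 with $w=1$, $a=c=j$ and $b=j+1$. Up to an error $(Ct+o(1))n\bar e_j$, it expresses $\gamma_{j+1,j}$ as a sum of eight terms $\pm(4t^2)^{-1}\int x^\tau z\,d\nu$. In each of them $\{k,l\}=\{j,j+1\}$ and
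$$x=v_k'-v_k,\qquad z=v_l''-v_l,\qquad V'=e^{\pm t\partial_{j+1,j}}V,\qquad V''=e^{\pm t\partial_{jj}}V .$$
We have $|x|,|z|\le2$ pointwise, and $\|x\|,\|z\|\le Ct\sqrt{n\bar e_j}$ by (4.7). Decompose pointwise
$$x^\tau z=x^\tau(I-VV^\tau)z+\sum_m(v_m^\tau x)(v_m^\tau z). \tag{4.10}$$

Put $\theta_k=1-|v_k|^2$, and define $\theta_k',\theta_k''$ in the same way from $V',V''$. These functions lie in $[0,1]$ and have integral at most $e_k$. Polarization gives
$$2|v_k^\tau x|\le|x|^2+\theta_k+\theta_k',\qquad2|v_l^\tau z|\le|z|^2+\theta_l+\theta_l''.$$
For $m\notin\{k,l\}$, write
$$v_m^\tau x=-(v_m'-v_m)^\tau v_k'+(v_m')^\tau v_k'-v_m^\tau v_k .$$
Since $(I-V^\tau V)^2\preceq I-V^\tau V$, we have $\sum_{m\ne k}(v_m^\tau v_k)^2\le\theta_k$, and similarly for $V'$. Also $\|v_m'-v_m\|^2\le t^2ng_{mj}$ by (4.3).

Insert these bounds and Lemma 4.6 into (4.10), and use $|V|_{\rm op}\le1$. The result is
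$$t^{-2}\!\int|x^\tau z|\,d\nu\le o(1)n\bar e_j+4t^{-2}\!\int\zeta_j\,d\nu+Cn\Big(\bar e_j\sum_{m\ne j,j+1}g_{mj}\Big)^{1/2}+t^{-2}\!\int(|x|^3+|z|^3)\,d\nu. \tag{4.11}$$

To handle the last term, let $\Phi(s)=s^3$ on $[0,2]$ and $\Phi(s)=12s-16$ for $s>2$. This function is convex and increasing. Summing two geometric series shows that $\sum_{t\ \rm dyadic}t^{-2}\Phi(ts)\le Cs^2$. If $|f|\le1$ and $f$ is in the domain of a generator $\partial$, Jensen's inequality and the invariance of $\nu$ give
$$\sum_{t\ \rm dyadic}t^{-2}\int|e^{\pm t\partial}f-f|^3\,d\nu\le\sum_{t\ \rm dyadic}t^{-2}\int\Phi(t|\partial f|)\,d\nu\le C\|\partial f\|^2 .$$
For $x$, apply this to $f=v_k^j$. For $z$, apply it to $f=D_jv_l^{j-1}$, noting that $\int|f-v_l^j|^3\,d\nu\le Ce_l$. In both cases $\|\partial f\|^2\le2n\bar e_j$. So the average of the last term of (4.11) over our $N$ values of $t$ is at most $(C/N+o(1))n\bar e_j$.

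Now sum over $j$. We have $p\le n$ and $\sum_j\sum_{m\ne j,j+1}g_{mj}\le\sum_me_m'$. Hence
$$\sum_j|\gamma_{j+1,j}|\le(C/N+o(1))\mathcal E+C\sqrt{\mathcal E\mathcal E'}+C\,16^N\mathcal E'.$$
Choose $N$ large and apply the arithmetic–geometric mean inequality to the middle term. $\square$

PROOF OF PROPOSITION 4.1. Fix $w\ge2$ and put
$$\Gamma_w=\sum_{1\le i-j\le w}\lambda_j\gamma_{ij},\qquad\Gamma_1=\sum_j\lambda_j\gamma_{j+1,j}.$$
Let $\mathrm{Err}$ denote any quantity bounded by $(Cw^{-1/2}+o(1))\mathcal E$. Lemmas 4.2 and 4.3, with the last assertion of Lemma 4.4, give
$$\sum_j\lambda_j(\|m_j\|^2-d_j^2)\le2\Gamma_w-\Lambda+\mathrm{Err}. \tag{4.12}$$

We apply Lemma 4.5 twice, taking $\phi_0,\dots,\phi_w$ from the power series
$$\frac{1+z}{\sqrt{1-z^2}}=1+z+\tfrac12z^2+\tfrac12z^3+\cdots,\qquad\frac{1+z/2}{\sqrt{1-z}}=1+z+\tfrac58z^2+\tfrac12z^3+\cdots.$$
Both have positive nonincreasing coefficients. Their squares are
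$$1+2\sum_{\ell\ge1}z^\ell\qquad\text{and}\qquad1+2z+\tfrac94\sum_{\ell\ge2}z^\ell .$$
These give $\beta_\ell$ for $\ell\le w$. For $\ell>w$ we have $0\le\beta_\ell\le9/4$, and Lemma 4.3 applies. The first choice yields
$$2\Gamma_w-\Lambda\le-\tfrac{3\delta}{16}\mathcal E'+\mathrm{Err}. \tag{4.13}$$
The second yields $\frac94\Gamma_w-\frac14\Gamma_1\le\Lambda+\mathrm{Err}$, and hence
$$2\Gamma_w-\Lambda\le-\tfrac\delta9\mathcal E+\tfrac29|\Gamma_1|+\mathrm{Err}. \tag{4.14}$$

By Lemma 4.7 there is $\kappa>0$, depending only on $\delta$, such that $\mathcal E'\le\kappa\mathcal E$ implies $\frac29|\Gamma_1|\le\frac\delta{18}\mathcal E$ for large $n$. Use (4.14) in that case and (4.13) otherwise. With $c_0=\min(\delta/18,\,3\delta\kappa/16)$, inequality (4.12) becomes
$$\sum_j\lambda_j(\|m_j\|^2-d_j^2)\le\big(-c_0+Cw^{-1/2}+o(1)\big)\mathcal E .$$
Choose first $w$ and then $n_0$, both depending only on $\delta$, so that the coefficient is negative. $\square$

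PROOF OF THEOREM 3.1. (i) Write $B_n=O_n\Sigma_n^{-1/2}$ and $B(\Sigma)=O(\Sigma)\Sigma^{-1/2}$, with orthogonal $O_n$ and $O(\Sigma)$. The risk equals
$$2np-2nE\operatorname{tr}\big(O_n^\tau O(\Sigma)\Sigma^{-1/2}\Sigma_n^{1/2}\big).$$
For positive definite $P$ and orthogonal $O'$, we have $\operatorname{tr}(O'P)\le\operatorname{tr}P$, with equality only if $O'=I$. Taking $\Sigma=I$ shows that $O_n=O(I)$ almost everywhere.

By symmetry under sign changes, $E\Sigma_n^{1/2}$ is diagonal in an eigenbasis of $\Sigma$. So $\Sigma^{-1/2}E\Sigma_n^{1/2}$ is positive definite, and the same inequality gives $O(\Sigma)=O(I)$.

(ii) Take $p$ diagonal dispersion matrices whose diagonals are the cyclic shifts of a vector with distinct entries, and let them tend to $I$. Let $f_1,\dots,f_p$ be the corresponding densities of $X$. Let $B^{(1)},\dots,B^{(p)}$ be the corresponding sphering matrices and $\bar B$ their average. Every $B_n$ has maximum risk at least
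$$\int\min_sf_s(X)\cdot\frac1p\sum_s|(B^{(s)}-\bar B)X|^2\,dX .$$
Along a subsequence, the $B^{(s)}$ converge to signed permutation matrices with disjoint supports, so $|\bar B|^2\to1$. By Fatou's lemma, the lower limit of the integral is at least $n(p-1)$. $\square$
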